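# BRPO: Near-Optimal Trade-offs among Rounds, Queries, Group Size and Temperature in Recursive Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-based policy optimization runs $I$ generation rounds, each with $N$ queries and $G$ rollouts per query. For smooth output probabilities and bounded rewards, SERPO guarantees a squared gradient norm of $O(I^{-2/3}+N^{-1})$. We introduce **B**anded **R**eplay **P**olicy **O**ptimization (BRPO). Under the same assumptions, and with the same on-policy sampling, it attains

$$O\big(I^{-2}+(\log(2I)/(IN))^{2/3}+(ING)^{-1/2}\big)$$

in every dimension. At sampling temperature $1/\gamma\ge1$, the last term becomes $(ING)^{-1/(1+\gamma)}$. We prove a lower bound that matches all three terms, apart from a logarithmic factor in the middle one, for algorithms that differentiate each group a bounded number of times. SERPO's $O(\epsilon^{-5/2})$ queries can therefore be reduced to $\tilde O(\epsilon^{-3/2})$, either by groups of size $\epsilon^{-1/2}$ or by sampling at temperature 2.

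## 1 Introduction

Group Relative Policy Optimization (GRPO) (Shao et al., 2024) trains a language model by alternating between generating responses and updating parameters. Generation has three costs: the number of rounds, the number of queries and the number of rollouts. SERPO (Anonymous) lowers these costs by making several recursive updates per round. Its Theorem 4.4 assumes that the output *probabilities* are smooth, and reaches squared gradient norm $\epsilon$ with $O(\epsilon^{-3/2})$ rounds and $O(\epsilon^{-5/2})$ queries.

This assumption is weak, because it lets the score $\nabla\log\pi_\theta$ be unbounded. An output that was impossible when a batch was generated can dominate the gradient a few steps later. No reweighting of that batch recovers it.

Earlier work offers two routes to a better bound. The first is mini-batch stochastic gradient ascent (Ghadimi and Lan, 2013; Yuan et al., 2022). It needs $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-2})$ queries, the best guarantee we know under SERPO's assumptions. The second route imposes regularity on the score. Pang et al. (2026) analyze GRPO in this way, and variance-reduced methods then need only $\tilde O(\epsilon^{-3/2})$ rollouts (Xu et al., 2020; Zhang et al., 2021; Paczolay et al., 2026). Faster rates use further assumptions: gradient domination (Cesani et al., 2026), or bounded $\chi^2$-divergences together with a factor of the dimension (Montenegro et al., 2026). These analyses draw fresh rollouts for every update. Paczolay et al. (2026) also prove lower bounds, in a model that hides the actions and lets rewards depend on the parameters.

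BRPO needs no condition on the score. It splits the gradient into bands according to output probability and runs one recursive estimator per band. The rare bands are estimated from batches generated at randomly chosen past iterates.

We make three contributions.

- **Variance Reduction with Unbounded Scores.** BRPO needs $O(\epsilon^{-1/2})$ rounds and $O(\epsilon^{-3/2}\log(1/\epsilon)+\epsilon^{-2}/G)$ on-policy queries, independently of the dimension.
- **The Effect of Temperature.** At temperature $1/\gamma$, the term $\epsilon^{-2}/G$ becomes $\epsilon^{-(1+\gamma)}/G$. Temperature 2 gives $\tilde O(\epsilon^{-3/2})$ rollouts in total.
- **Matching Lower Bounds.** For bounded-pass methods, all these exponents are optimal. So is the dependence on smoothness, reward scale and the number of outputs. The hard instances have observed outputs and fixed rewards.

## 2 Preliminaries

### 2.1 Formulation of Group Sampling

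Let $\mathcal O$ be a set of $K$ outputs and let $\theta\in\mathbb R^d$. The objective is

$$J(\theta)=\mathbb E_{q\sim\mathcal D}\sum_{o\in\mathcal O}\pi_\theta(o|q)\,r(q,o).\tag{1}$$

In a *round*, the learner chooses one parameter $\beta$ and receives $N$ independent *groups*. A group consists of a fresh query $q\sim\mathcal D$ and $G$ independent outputs from a sampler $\mu_\beta(\cdot|q)$, with their rewards and sampling probabilities. The learner may later evaluate $\pi_\theta(o|q)$ and its gradient, but only on pairs $(q,o)$ that have been generated.

For a fixed inverse temperature $\gamma\in(0,1]$, we require

$$K\mu_\beta(o|q)\ge\big(K\pi_\beta(o|q)\big)^\gamma.\tag{2}$$

The case $\gamma=1$ is on-policy sampling, as in SERPO. The tempered law $\mu_\beta\propto\pi_\beta^\gamma$ satisfies (2), because its normalizer is at most $K^{1-\gamma}$. Token-level temperature on strings of fixed length also satisfies (2), by the same bound at each token.

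### 2.2 Recursive Variance Reduction

SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018) periodically estimate a gradient from a large batch. Between these restarts, they add small-batch estimates of $\nabla J(\theta_k)-\nabla J(\theta_{k-1})$. This helps when the increments have small variance.

Under SERPO's assumptions, an output of probability $\pi$ can contribute on-policy variance of order $\|\theta_k-\theta_{k-1}\|^2/\pi$ to an increment. Rare outputs therefore call for more frequent restarts than common ones.

## 3 Algorithm

Let $L$ and $R$ be the smoothness and reward bounds of Section 4.1. We rescale $\theta$ and $r$ so that $LK=2$ and $R=1$. Returning to the original units multiplies squared gradient norms by $LKR^2/2$. Write

$$p_\theta=K\pi_\theta,\qquad \nu_\beta=K\mu_\beta,\qquad \langle f\rangle=\mathbb E_q\,\frac1K\sum_o f(q,o).$$

Then $\langle p_\theta\rangle=1$ and $\nabla J(\theta)=\langle r\nabla p_\theta\rangle$. The algorithm has one size parameter, $H=2^n$ with $n\ge1$. It runs $H$ epochs of $H$ steps.

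**Bands.** Put $\chi^{-1}_\theta=0$. For $0\le j\le n$, define the following functions of $(q,o)$:

$$\chi^j_\theta=\min\{1,(2^j\sqrt{p_\theta}-1)_+\},\qquad f^j_\theta=r\,(\chi^j_\theta-\chi^{j-1}_\theta)\nabla p_\theta,\qquad c^j_\theta=\mathbf 1\{\sqrt{p_\theta}>2^{-j-1}\}.\tag{3}$$

Thus $f^j_\theta$ is the part of the gradient in band $j$. We say that $\beta$ *covers* a pair in band $j$ if $c^j_\beta=1$ on that pair.

**Replay.** Epoch $i$ generates one batch at its starting point, the *anchor*. It later generates a second batch at a uniformly random iterate $\phi_i$, the *probe*. The pools of the bands in epoch $i$ are the lists

$$\mathcal B^0_i=(\theta_{i,0}),\qquad \mathcal B^j_i=(\phi_0,\dots,\phi_{i-1})\quad(j\ge1).$$

Let $S^j_i=\sum_{\beta\in\mathcal B^j_i}c^j_\beta$ and $s_j=\lceil4^j/H\rceil$. To estimate the mean of a function $f$, we take $b$ unused groups from each batch in the pool and form

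$$\widehat E^j_i(f;b)=\frac1{bG}\sum_{\beta\in\mathcal B^j_i}\ \sum_{(q,o)\text{ taken from }\beta}\frac{c^j_\beta\,f}{\nu_\beta\max\{S^j_i,s_j\}}(q,o).\tag{4}$$

This is a truncated form of multiple importance sampling (Veach and Guibas, 1995). An empty pool gives zero.

**Schedules.** Band $j$ restarts every $T_j=2^{n-j}$ steps. Its mini-batch size is $b_0=H$ for $j=0$, and $b_j=\lceil\omega_jW^2\rceil$ for $j\ge1$, where

$$\omega_j=\Big[(n-j+1)\Big(2^{-j}+\frac{2^{(2\gamma-1)j}}G\Big)\Big]^{1/3},\qquad W=\sum_{j=1}^n\omega_j.\tag{5}$$

Each batch has $N_0=H^2(1+2\sum_{j=1}^n b_j)$ groups and takes $\lceil N_0/N\rceil$ rounds to generate.

**Algorithm 1** Banded Replay Policy Optimization (BRPO)

**Input:** $\theta_{0,0}$ and $H=2^n$.

For $i=0,\dots,H-1$:

1. Generate a batch at the anchor $\theta_{i,0}$.
2. For $k=0,\dots,H-1$, compute for every band $j$

$$u^j_{i,k}=\begin{cases}\widehat E^j_i\big(f^j_{\theta_{i,k}};T_jb_j\big)&\text{if }T_j\text{ divides }k,\\ u^j_{i,k-1}+\widehat E^j_i\big(f^j_{\theta_{i,k}}-f^j_{\theta_{i,k-1}};b_j\big)&\text{otherwise,}\end{cases}$$

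   and update, with the convention $0/0=0$,

$$v_{i,k}=\sum_{j=0}^n u^j_{i,k},\qquad \theta_{i,k+1}=\theta_{i,k}+\frac{v_{i,k}}{2H\|v_{i,k}\|}.$$

3. Draw $\phi_i$ uniformly from $\theta_{i,0},\dots,\theta_{i,H-1}$ and generate a batch at $\phi_i$.
4. Let $\hat g_i$ be the average of $r\nabla p_{\phi_i}/\nu_{\phi_i}$ over the rollouts in $H^2$ groups of that batch. Store the other groups for replay.
5. Set $\theta_{i+1,0}=\theta_{i,H}$.

**Return** $\hat\theta$, drawn uniformly from the $H/2$ probes with the smallest $\|\hat g_i\|$.

The normalized step comes from SPIDER. Selecting the output by validation follows Ghadimi and Lan (2013).

## 4 Theoretical Analysis

### 4.1 Theoretical Assumptions

We use the first two assumptions of the SERPO paper.

**Assumption 4.1** (Policy Regularity). There are $K<\infty$ outputs. For every $(q,o)$, the map $\theta\mapsto\pi_\theta(o|q)$ has an $L$-Lipschitz gradient on $\mathbb R^d$.

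On a finite output set, a bounded and Lipschitz score implies this condition. The policy $(\sin^2\theta,\cos^2\theta)$ shows that the converse fails.

**Assumption 4.2** (Bounded Reward). For every $(q,o)$, $|r(q,o)|\le R$.

SERPO also assumes bounded variance. We do not need this separately: by Lemma A.1, the on-policy REINFORCE estimator has second moment at most $2LKR^2$.

### 4.2 Convergence Analysis

We outline the argument here and give the proof in Appendices A and B.

The error of $v_{i,k}$ consists of bias and noise. In band $j\ge1$, bias comes from pairs that fewer than $s_j$ earlier probes cover. If such pairs matter during an epoch, its random probe tends to cover them. Each pair can be covered only $s_j$ times before its bias disappears. The epoch averages of the bias therefore have a bounded expected sum.

The noise contributed by a pair is inversely proportional to its count $S^j_i$, so it sums harmonically over the epochs. Counting of this kind underlies policy covers and coverability (Agarwal et al., 2020; Xie et al., 2023). Here we apply it separately at each probability scale, and the schedule (5) balances the scales.

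The average error is then $O(1/H)$, which gives

$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\frac{10^5\,LKR^2}{H^2}\tag{6}$$

in the original units. Choosing the largest $H$ that the budget allows yields our main result.

**Theorem 4.3** (Convergence Guarantee). *Let Assumptions 4.1 and 4.2 and condition (2) hold. Put $\lambda=\log(2I)$ if $\gamma\ne\frac12$, and $\lambda=\log^4(2I)$ if $\gamma=\frac12$. For all $I,N,G\ge1$, Algorithm 1, with $H$ chosen as in Appendix B, uses at most $I$ rounds and returns $\hat\theta$ with*

$$\mathbb E\|\nabla J(\hat\theta)\|^2\le C_\gamma\,LKR^2\left[\frac1{I^2}+\Big(\frac\lambda{IN}\Big)^{2/3}+\frac1{(ING)^{1/(1+\gamma)}}\right].\tag{7}$$

*The constant $C_\gamma$ depends only on $\gamma$.*

For $\gamma=1$ and fixed problem constants, (7) is $O(I^{-2}+(IN)^{-1/2})$ for every $G$. SERPO's rate satisfies $I^{-2/3}+N^{-1}\ge(IN)^{-2/5}$. Our bound is thus at most a constant times the $5/4$ power of that rate, for every $I$ and $N$. It also improves the rate $I^{-1}+(IN)^{-1/2}$ of mini-batch gradient ascent: in the first term always, and in the second as $G$ or the temperature grows.

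### 4.3 Sample Complexity Analysis

We now fix $L,K,R$ and ask for $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon$. As in the SERPO paper, the sample complexity is $\mathcal T=IN$.

**Complexity of BRPO.** Making each term of (7) at most $\epsilon/3$ gives the following.

**Corollary 4.4.** *BRPO reaches accuracy $\epsilon$ with*

$$I=O(\epsilon^{-1/2}),\qquad \mathcal T=O\big(\lambda\,\epsilon^{-3/2}+\epsilon^{-(1+\gamma)}/G\big).\tag{8}$$

| Method | Rounds | Queries | Rollouts |
|---|---|---|---|
| SERPO, fixed $G$ | $\epsilon^{-3/2}$ | $\epsilon^{-5/2}$ | $\epsilon^{-5/2}$ |
| Mini-batch gradient ascent | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| BRPO, on-policy, fixed $G$ | $\epsilon^{-1/2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| BRPO, on-policy, $G\asymp\epsilon^{-1/2}/\log\frac1\epsilon$ | $\epsilon^{-1/2}$ | $\epsilon^{-3/2}\log\frac1\epsilon$ | $\epsilon^{-2}$ |
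| BRPO, temperature 2, $G=1$ | $\epsilon^{-1/2}$ | $\epsilon^{-3/2}\log^4\frac1\epsilon$ | $\epsilon^{-3/2}\log^4\frac1\epsilon$ |

Table 1: Orders of the sampling costs when only the probabilities are smooth.

**Complexity of Any Bounded-Pass Method.** A *gradient call* names a stored group and a parameter $\theta$. It returns $\nabla\pi_\theta(o|q)$ for all outputs in that group. An algorithm, possibly randomized, is *$m$-pass* if it makes at most $m$ gradient calls per group. Evaluations of probabilities do not count as passes.

We require the algorithm to name at most $Q$ parameters, including its output, all within distance $\varrho$ of the starting point. The numbers $Q$ and $\varrho$ can be arbitrarily large, but may not depend on $d$. BRPO is 2-pass in this sense. SERPO also differentiates each group twice.

**Theorem 4.5** (Lower Bound). *There is an absolute constant $c_0>0$ with the following property. Let $K\ge4$, $L,R>0$, $\gamma\in(0,1]$ and $I,N,G,m\ge1$. For every $m$-pass algorithm using at most $I$ rounds, some instance satisfying Assumptions 4.1 and 4.2, with $\mu_\beta\propto\pi_\beta^\gamma$, has*

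$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge c_0\,LKR^2\left[\frac1{I^2}+\frac1{(mIN)^{2/3}}+\frac1{(mING)^{1/(1+\gamma)}}\right].\tag{9}$$

The proof is in Appendix C. For bounded $m\ge2$, the two theorems have three consequences.

- On-policy and with $G$ fixed, the optimal rate is $\Theta(I^{-2}+(IN)^{-1/2})$, with no logarithmic gap. The known $\epsilon^{-3/2}$ rollout bounds therefore cannot extend to SERPO's setting.
- On-policy, $\tilde O(\epsilon^{-3/2})$ queries are achievable exactly when $G=\tilde\Omega(\epsilon^{-1/2})$.
- At a fixed temperature, $\tilde O(\epsilon^{-3/2})$ rollouts are achievable exactly when that temperature is at least 2.

## 5 Conclusion

Under SERPO's assumptions, we have determined how rounds, queries, group size and temperature govern the convergence of bounded-pass methods, up to a logarithmic factor in one term. Replay from random past iterates gives the optimal number of rounds. Rare outputs limit the remaining gains, and larger groups or a higher temperature relax that limit.

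## Limitations

**Scope.** The guarantee is for a new algorithm, and says nothing about SERPO's clipped update. It is a worst-case bound and does not adapt to small variances or a small initial gap. We report no experiments.

**Computation.** BRPO stores $H$ probe policies and evaluates each replayed pair under the earlier probes. The factor $K$ is very large for language models, although Theorem 4.5 shows that it is unavoidable in this model.

**The Lower Bound.** Its last two terms weaken as $m$ grows, and its instances are high-dimensional. It does not cover a learner that can request the reward of an arbitrary output.

## References

A. Agarwal, M. Henaff, S. Kakade, and W. Sun. 2020. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*.

Anonymous. SERPO: Sample-efficient recursive policy optimization for large language models. ACL submission.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.

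Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*.

L. Cesani, M. Papini, and M. Restelli. 2026. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

S. Ghadimi and G. Lan. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*.

R. Jin, S. Li, and B. Wang. 2024. On stationary point convergence of PPO-Clip. *ICLR*.

A. Montenegro, F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli. 2026. Reusing trajectories in policy gradients enables fast convergence. *ICML*. arXiv:2506.06178.

L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

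G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. 2026. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165.

L. Pang, J. Luo, and R. Jin. 2026. TIC-GRPO: Provable and efficient optimization for reinforcement learning from human feedback. arXiv:2508.02833.

Y. Peng, Z. Tang, and W. Jia. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

Z. Shao et al. 2024. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.

E. Veach and L. Guibas. 1995. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*.

T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. 2023. The role of coverage in online reinforcement learning. *ICLR*.

P. Xu, F. Gao, and Q. Gu. 2020. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*.

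R. Yuan, R. Gower, and A. Lazaric. 2022. A general sample complexity analysis of vanilla policy gradient. *AISTATS*.

J. Zhang, C. Ni, Z. Yu, C. Szepesvári, and M. Wang. 2021. On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*.

## A Lemmas

Appendices A and B use the units $LK=2$ and $R=1$, so $\nabla p_\theta$ is 2-Lipschitz.

Band $j$ uses at most $2Hb_j$ groups per epoch from each batch in its pool. An anchor batch therefore supplies at most $2H^2\le N_0$ groups. A probe batch supplies at most $H^2+2H^2\sum_{j\ge1}b_j=N_0$. Hence no batch runs out.

Each group enters at most one estimate, so we may regard it as drawn when that estimate is computed. Given the past, the groups in an estimate are then independent and have their original laws.

The first inequality below is the self-bounding property used by Jin et al. (2024) and by SERPO.

**Lemma A.1** (Self-Bounding). *We have $\|\nabla p_\theta\|\le2\sqrt{p_\theta}$, and $\sqrt{p_\theta}$ is 1-Lipschitz in $\theta$. Moreover, $|J|\le1$, $\|\nabla J\|\le2$, and $\nabla J$ is 2-Lipschitz.*

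*Proof.* Smoothness and nonnegativity at the point $\theta-\nabla p_\theta/2$ give $0\le p_\theta-\|\nabla p_\theta\|^2/4$. With $\Delta=\|\theta'-\theta\|$, it follows that

$$p_{\theta'}\le p_\theta+2\sqrt{p_\theta}\,\Delta+\Delta^2=(\sqrt{p_\theta}+\Delta)^2.$$

The claims about $J=\langle rp_\theta\rangle$ follow by averaging, since $\langle\sqrt{p_\theta}\rangle\le1$. □

**Lemma A.2** (Band Decomposition).

1. *$f^j_\theta$ vanishes unless $\sqrt{p_\theta}>2^{-j}$.*
2. *$\langle\|f^0_\theta\|^2\rangle\le4$, and $\|f^j_\theta\|\le8\cdot2^{-j}$ for $j\ge1$.*
3. *$f^j_\theta$ is 12-Lipschitz in $\theta$.*
4. *$\|\nabla J(\theta)-\sum_{j=0}^n\langle f^j_\theta\rangle\|\le4/H$.*

*Proof.* Since $0\le\chi^{j-1}_\theta\le\chi^j_\theta\le1$, part 1 follows from (3). For $j\ge1$, both cutoffs equal 1 when $\sqrt{p_\theta}\ge2^{2-j}$. Lemma A.1 then gives part 2.

For part 3, suppose that $p_\theta\ge p_{\theta'}$, let $\Delta=\|\theta-\theta'\|$, and write

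$$\chi^j_\theta\nabla p_\theta-\chi^j_{\theta'}\nabla p_{\theta'}=\chi^j_\theta(\nabla p_\theta-\nabla p_{\theta'})+(\chi^j_\theta-\chi^j_{\theta'})\nabla p_{\theta'}.$$

The first term has norm at most $2\Delta$. The second vanishes unless $\sqrt{p_{\theta'}}<2^{1-j}$, and then has norm at most $2^j\Delta\cdot2^{2-j}=4\Delta$. So $f^j_\theta$ is $r$ times a difference of two 6-Lipschitz maps.

For part 4, the remainder $r(1-\chi^n_\theta)\nabla p_\theta$ vanishes unless $\sqrt{p_\theta}<2/H$. Its norm is thus at most $4/H$. □

**Lemma A.3** (Replay Moments). *Let $\kappa^j_i=\min\{1,S^j_i/s_j\}$, and let $f$ be determined by the past. Given the past, $\widehat E^j_i(f;b)$ has mean $\langle\kappa^j_if\rangle$ and variance at most*

$$\frac1b\Big(1+\frac{4^{\gamma(j+1)}}G\Big)\Big\langle\frac{\|f\|^2}{\max\{S^j_i,s_j\}}\Big\rangle.$$

*Proof.* Put $h_\beta=c^j_\beta f/\max\{S^j_i,s_j\}$. By (2), $\nu_\beta\ge4^{-\gamma(j+1)}$ on the support of $h_\beta$. For one group from $\beta$, let $U$ be the average of $h_\beta/\nu_\beta$ over its $G$ rollouts. Then $\mathbb E[U\mid q]=\frac1K\sum_oh_\beta(q,o)$. Independence of the rollouts given $q$ and Jensen's inequality give

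$$\mathbb E\|U\|^2\le\langle\|h_\beta\|^2\rangle+\frac1G\Big\langle\frac{\|h_\beta\|^2}{\nu_\beta}\Big\rangle\le\Big(1+\frac{4^{\gamma(j+1)}}G\Big)\langle\|h_\beta\|^2\rangle.$$

The groups are independent. The claim follows from $\sum_\beta h_\beta=\kappa^j_if$ and $\sum_\beta\|h_\beta\|^2\le\|f\|^2/\max\{S^j_i,s_j\}$. □

The next two quantities control the noise and the bias of the bands $j\ge1$:

$$X^j_i(\theta)=\Big\langle\frac{c^j_\theta}{\max\{S^j_i,s_j\}}\Big\rangle,\qquad Y_i(\theta)=\sum_{j=1}^n8\cdot2^{-j}\big\langle c^j_\theta\,\mathbf 1\{S^j_i<s_j\}\big\rangle.$$

**Lemma A.4** (Coverage). *On every run, and for every $j\ge1$,*

$$\sum_{i=0}^{H-1}X^j_i(\phi_i)\le2(n-j+1),\qquad\sum_{i=0}^{H-1}Y_i(\phi_i)\le24.$$

*Proof.* Fix a pair $(q,o)$ and a band $j\ge1$. In the epochs with $c^j_{\phi_i}=1$, the count $S^j_i$ takes the successive values $0,1,2,\dots$. Since $4^j/H\le s_j\le H$, the pair contributes at most

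$$\sum_{v=0}^{H-1}\frac1{\max\{v,s_j\}}\le2+\ln\frac H{s_j}\le2+(n-j)\ln4\le2(n-j+1)$$

to the first sum. At most $s_j$ of these epochs have $S^j_i<s_j$. The pair therefore contributes at most

$$\sum_{j=1}^n8\cdot2^{-j}s_j\le8\sum_{j=1}^n\Big(2^{-j}+\frac{2^j}H\Big)\le24$$

to the second sum. Averaging over pairs completes the proof. □

## B Proof of Theorem 4.3

Write $\operatorname{avg}$ for the average over $0\le i,k<H$, and $|U|_2=(\mathbb E\|U\|^2)^{1/2}$. Let $\mathcal F_i$ be the history just before $\phi_i$ is drawn. For any function $h$ determined by $\mathcal F_i$,

$$\mathbb E[h(\phi_i)\mid\mathcal F_i]=\frac1H\sum_{k=0}^{H-1}h(\theta_{i,k}).\tag{10}$$

**Step 1: error decomposition.** Put

$$e_{i,k}=v_{i,k}-\nabla J(\theta_{i,k}),\qquad \xi^j_{i,k}=u^j_{i,k}-\langle\kappa^j_if^j_{\theta_{i,k}}\rangle.$$

Every iterate of epoch $i$ is within $1/2$ of the anchor. Wherever $f^0_{\theta_{i,k}}\ne0$, Lemmas A.1 and A.2 give $\sqrt{p_{\theta_{i,0}}}>1/2$, so $\kappa^0_i=1$. Thus band 0 has no bias. For $j\ge1$,

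$$\|(1-\kappa^j_i)f^j_\theta\|\le8\cdot2^{-j}c^j_\theta\,\mathbf 1\{S^j_i<s_j\}.$$

Together with part 4 of Lemma A.2, this yields

$$\|e_{i,k}\|\le\frac4H+Y_i(\theta_{i,k})+\sum_{j=0}^n\|\xi^j_{i,k}\|.\tag{11}$$

**Step 2: noise.** Fix $i,j,k$, and let $k_0\le k$ be the latest restart of band $j$. The function $\kappa^j_i$ does not change during the epoch. By Lemma A.3, $\xi^j_{i,k}$ is therefore a sum of martingale differences, one for each step from $k_0$ to $k$. By Lemma A.2, each increment $f^j_{\theta_{i,l}}-f^j_{\theta_{i,l-1}}$ has norm at most $6/H$.

For $j=0$, we have $T_0=b_0=H$, so

$$\mathbb E\|\xi^0_{i,k}\|^2\le5\Big(\frac4{H^2}+H\cdot\frac{36}{H^3}\Big)=\frac{200}{H^2}.$$

Now let $j\ge1$. For $k_0\le l\le k$ we have $\|\theta_{i,l}-\theta_{i,k}\|\le T_j/(2H)=2^{-j-1}$. Hence $f^j_{\theta_{i,l}}\ne0$ implies $c^j_{\theta_{i,k}}=1$. On every run, each conditional variance is thus bounded by a multiple of $X^j_i(\theta_{i,k})$. Summing and taking expectations gives

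$$\begin{aligned}\mathbb E\|\xi^j_{i,k}\|^2&\le\Big(1+\frac{4^{\gamma(j+1)}}G\Big)\Big(\frac{64\cdot4^{-j}}{T_jb_j}+\frac{36\,T_j}{H^2b_j}\Big)\mathbb EX^j_i(\theta_{i,k})\\&\le\frac{400}{Hb_j}\Big(2^{-j}+\frac{2^{(2\gamma-1)j}}G\Big)\mathbb EX^j_i(\theta_{i,k}).\end{aligned}$$

By (10) and Lemma A.4, $\operatorname{avg}\mathbb EX^j_i(\theta_{i,k})\le2(n-j+1)/H$. Using (5),

$$\operatorname{avg}\mathbb E\|\xi^j_{i,k}\|^2\le\frac{800\,\omega_j^3}{H^2b_j}\le\frac{800\,\omega_j^2}{H^2W^2}.$$

The inequalities of Jensen and Minkowski now give

$$\Big|\operatorname{avg}\sum_{j=0}^n\|\xi^j_{i,k}\|\Big|_2\le\frac{\sqrt{200}+\sqrt{800}}H\le\frac{44}H.\tag{12}$$

**Step 3: bias.** Let $\bar Y_i=\mathbb E[Y_i(\phi_i)\mid\mathcal F_i]$. We use the standard second-moment argument for compensators. By the tower property and Lemma A.4,

$$\mathbb E\Big(\sum_i\bar Y_i\Big)^2\le2\sum_i\mathbb E\Big[\bar Y_i\sum_{l\ge i}\bar Y_l\Big]=2\sum_i\mathbb E\Big[\bar Y_i\sum_{l\ge i}Y_l(\phi_l)\Big]\le2\cdot24^2.$$

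By (10), $\operatorname{avg}Y_i(\theta_{i,k})=\frac1H\sum_i\bar Y_i$. Combining this with (11) and (12),

$$\big|\operatorname{avg}\|e_{i,k}\|\big|_2\le\frac{4+34+44}H=\frac{82}H.\tag{13}$$

**Step 4: ascent.** Any vectors $g,v$ satisfy $g^\top v/\|v\|\ge\|g\|-2\|v-g\|$. With our convention, this also holds at $v=0$. Smoothness of $J$ gives

$$J(\theta_{i,k+1})-J(\theta_{i,k})\ge\frac{\|\nabla J(\theta_{i,k})\|-2\|e_{i,k}\|}{2H}-\frac1{4H^2}.$$

The left sides sum to at most 2 over all $H^2$ steps. Therefore $Z=\operatorname{avg}\|\nabla J(\theta_{i,k})\|$ satisfies $Z\le5/H+2\operatorname{avg}\|e_{i,k}\|$. By (13), $|Z|_2\le169/H$.

**Step 5: selection.** Let $Z'=\frac1H\sum_i\|\nabla J(\phi_i)\|$. By (10), $Z'-Z$ is an average of $H$ martingale differences. Since $\|\nabla J\|\le2$,

$$\mathbb E(Z'-Z)^2\le\frac1{H^2}\sum_i\mathbb E\|\nabla J(\phi_i)\|^2\le\frac{2\,\mathbb EZ}H\le\frac{338}{H^2}.$$

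Hence $|Z'|_2\le188/H$.

The estimate $\hat g_i$ is unbiased, because $\nu_{\phi_i}=0$ implies $p_{\phi_i}=0$ and $\nabla p_{\phi_i}=0$. By (2) and Lemma A.1, a single rollout has second moment at most $4\langle p_{\phi_i}^{1-\gamma}\rangle\le4$. Thus

$$D^2=\frac1H\sum_i\|\hat g_i-\nabla J(\phi_i)\|^2$$

has expectation at most $4/H^2$.

Each of the $H/2$ retained probes has $\|\hat g_i\|\le\frac2H\sum_l\|\hat g_l\|\le2(Z'+D)$. The average squared validation error over these probes is at most $2D^2$. Therefore

$$|\nabla J(\hat\theta)|_2\le2|Z'|_2+(2+\sqrt2)|D|_2\le\frac{383}H.$$

Squaring and multiplying by $LKR^2/2$ proves (6).

**Step 6: budget.** The algorithm uses $2H\lceil N_0/N\rceil\le2H+2HN_0/N$ rounds. We have $\sum_{j\ge1}b_j\le n+W^3$ and

$$W\le\sum_{j=1}^n\big[(n-j+1)2^{-j}\big]^{1/3}+G^{-1/3}\sum_{j=1}^n\big[(n-j+1)2^{(2\gamma-1)j}\big]^{1/3}.$$

The first sum is $O(n^{1/3})$. The second sum is

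- $O_\gamma(H^{(2\gamma-1)/3})$ if $\gamma>\frac12$, as the substitution $l=n-j$ shows;
- at most $n^{4/3}$ if $\gamma=\frac12$;
- $O_\gamma(n^{1/3})$ if $\gamma<\frac12$.

So there is a constant $A_\gamma$ such that, whenever $H\le I$,

$$2HN_0\le A_\gamma\big(\lambda H^3+H^{2+2\gamma}/G\big).$$

Define

$$H_*=\min\Big\{\frac I4,\ \Big(\frac{IN}{4A_\gamma\lambda}\Big)^{1/3},\ \Big(\frac{ING}{4A_\gamma}\Big)^{1/(2+2\gamma)}\Big\}.$$

If $H_*\ge2$, let $H$ be the largest power of two not exceeding $H_*$. The algorithm then uses at most $I/2+I/4+I/4=I$ rounds, and (6) implies (7). If $H_*<2$, return the initial point without sampling. In that case (7) follows from $\|\nabla J\|^2\le2LKR^2$, which is Lemma A.1 in the original units. □

## C Proof of Theorem 4.5

We adapt the chain and the random directions of Carmon et al. (2020), and the smooth selector of Arjevani et al. (2023). Spreading one stage over many samples is related to the construction of Peng et al. (2026). The additional work is to realize the chain by bounded, smooth probabilities, in a form that yields all three terms. Notation introduced here is local to this appendix, and $O(\cdot)$ hides absolute constants.

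### C.1 The Chain

Fix smooth nondecreasing functions $\psi$ and $\Phi$ with bounded first and second derivatives, such that

- $\psi=0$ on $(-\infty,0]$, $\psi>0$ on $(0,\infty)$, and $\psi=1$ on $[1,\infty)$;
- $\Phi(t)=t$ for $|t|\le2$, and $|\Phi|\le3$.

There are $T$ *stages*, each with $M\le T^2$ *cells*. For $x\in\mathbb R^{T\times M}$, put $t_{js}=\sqrt M\,x_{js}$ and

$$y_j=\frac1M\sum_s\Phi(t_{js}),\qquad z_j^\pm=\frac1M\sum_s\psi(\pm t_{js}-1),$$

$$g_j^\pm=\psi(8z_j^\pm-1),\qquad w_j=\psi\big(16(z_j^++z_j^-)-1\big).$$

With $g_0^+=1$ and $g_0^-=0$, define

$$F=\sum_{j=1}^T\big[g_{j-1}^+(y_j+3)+g_{j-1}^-(y_j-3)\big],$$

$$E_j=(g_{j-1}^++g_{j-1}^-)\,\psi\Big(1-\sum_{l\ge j}w_l\Big),\qquad V=F-\frac1{\sqrt M}\sum_{j,s}E_j\Phi(x_{js}).$$

**Lemma C.1.** *With derivatives taken in $x$, the following hold.*

1. *If $z_T^+,z_T^-<1/4$, then $\|\nabla F\|^2\ge1/2$.*
2. *At each point, at most one $E_j$ is nonzero, and the others have zero gradient and Hessian. Each $E_j$ takes values in $[0,2]$ and has gradient and Hessian of norm $O(1)$.*
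3. *$|V|=O(T)$ and $\|\nabla^2V\|=O(\sqrt M)$.*

*Proof.* (1) Let $j$ be the first stage with $z_j^+,z_j^-<1/4$. Then $g_{j-1}^++g_{j-1}^-\ge1$, and more than $M/2$ cells of stage $j$ have $|t_{js}|<2$. Every summand of $F$ is nondecreasing in every coordinate, because $|y_l|\le3$, $g_l^+$ is nondecreasing and $g_l^-$ is nonincreasing. On those cells, the $j$-th summand alone gives $\partial F/\partial x_{js}\ge M^{-1/2}$.

(2) Suppose that $E_{j'}\ne0$ and $j<j'$. Then $z^+_{j'-1}$ or $z^-_{j'-1}$ exceeds $1/8$, so $w_{j'-1}=1$ and $E_j=0$. All derivatives of $\psi$ vanish wherever $\psi$ does, and the same follows for $E_j$.

A function $\frac1M\sum_sh(\sqrt Mx_{js})$ has gradient norm at most $\sup|h'|$ and Hessian norm at most $\sup|h''|$. Hence $y_j,z_j^\pm,g_j^\pm,w_j$ have values, gradients and Hessians of size $O(1)$.

Since $w_l\ge0$, the argument of Lemma A.1 gives $\|\nabla w_l\|^2=O(w_l)$. Different $w_l$ use disjoint variables. So $\sum_{l\ge j}w_l$ has Hessian norm $O(1)$, and it has gradient norm $O(1)$ wherever its value is at most 1. Elsewhere $E_j$ vanishes. This proves the bounds on $E_j$.

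(3) We have $|F|\le6T$. The even summands of $F$ use disjoint variables, as do the odd ones, so $\|\nabla^2F\|=O(1)$. Each function $M^{-1/2}\sum_s\Phi(x_{js})$ has absolute value at most $3\sqrt M\le3T$, and has gradient and Hessian of norm $O(1)$. Now apply part 2. □

### C.2 The Instances

Each query $q$ has a set $\mathcal C_q$ of cells, with at most one cell per stage. Queries are uniformly distributed. We use three configurations.

| Case | $T$ | $M$ | Queries | $\mathcal C_q$ | $\eta$ | $\rho$ |
|---|---|---|---|---|---|---|
| Rounds | $I+1$ | $1$ | $1,\dots,T$ | $\{(q,1)\}$ | $1$ | $1$ |
| Queries | $\lceil(16mIN)^{1/3}\rceil$ | $T^2$ | $1,\dots,M$ | $\{(j,q):j\le T\}$ | $1$ | $1$ |
| Rollouts | $\lceil(8mING)^{1/(1+\gamma)}\rceil$ | $1$ | a single query | all cells | $1/T$ | $\sqrt T$ |

In every case, $\eta\Pr_q[(j,s)\in\mathcal C_q]=1/(T\sqrt M)$ for each cell.

Start with two *hidden* outputs $h_\pm$ and two *visible* outputs $v_\pm$, with rewards $\pm R$. For an absolute constant $a>0$, set

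$$\pi(h_\pm|q)=a\eta\sum_{(j,s)\in\mathcal C_q}E_j\big(3\pm\Phi(x_{js})\big),\qquad \pi(v_\pm|q)=\frac12-3a\eta\sum_{(j,s)\in\mathcal C_q}E_j\pm\frac{aV}T.$$

These four numbers sum to 1. By Lemma C.1, we can fix $a$ so small that $0\le\pi(h_\pm|q)\le\eta/4$, $\pi(v_\pm|q)\ge1/4$, and all four Hessians in $x$ have norm at most $\rho^{-2}$. Averaging over $q$ gives $J=2aRF/T$.

Let $K_0=\lfloor K/4\rfloor\ge K/8$. Split each output into $K_0$ or $K_0+1$ equally likely copies, so that there are $K$ outputs in total. Let $\theta$ consist of one block $\theta_{js}\in\mathbb R^{d_0}$ per cell, with starting point $\theta=0$. Put

$$x_{js}=\rho\sqrt{LK_0}\;u_{js}^\top\theta_{js},$$

where the $u_{js}$ are independent uniform unit vectors. Assumptions 4.1 and 4.2 then hold. By Lemma C.1,

$$z_T^+,z_T^-<\tfrac14\quad\Longrightarrow\quad\|\nabla J(\theta)\|^2\ge\frac{a^2}4\,LKR^2\,\frac{\rho^2}{T^2}.\tag{14}$$

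### C.3 What the Algorithm Can Learn

We follow the run while marking some cells as *open*. Initially all cells are closed. The *frontier* $j_*$ is the first stage that is not entirely open. Cells open by two rules.

- A gradient call on a group with query $q$ that contains a hidden output opens the cell of $\mathcal C_q$ in stage $j_*$, if there is one.
- Once more than $M/16$ cells of the frontier are open, the whole stage opens.

A parameter is *regular* if, at the time it is named, $|t_{js}|<1$ for every closed cell. We stop following the run at the first irregular parameter, or when all stages are open.

**Answers at regular parameters.** Near a regular parameter, $z_l^++z_l^-\le1/16$ for every $l\ge j_*$. Thus $g_l^\pm=w_l=0$ for these $l$. It follows that

- every $E_j$ depends only on stages before $j_*$;
- $E_{j_*}=g^+_{j_*-1}+g^-_{j_*-1}$;
- for $j>j_*$, both $E_j$ and the $j$-th summand of $F$ vanish.

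A closed cell $(j_*,s)$ contributes

$$E_{j_*}\Big[\frac{\Phi(t_{j_*s})}M-\frac{\Phi(x_{j_*s})}{\sqrt M}\Big]=0$$

to $V$. So the visible probabilities depend locally only on open cells. The hidden probabilities of query $q$ depend on at most one further cell, namely the one opened by the first rule.

All probabilities and sampling laws are functions of $x$. Consequently, as long as a cell is closed, its vector $u_{js}$ affects the run only through the numbers $u_{js}^\top\theta_{js}$ at the named parameters.

**Irregular parameters are unlikely.** Fix a cell, and condition on the other vectors and on all random seeds. Apply Gram–Schmidt to the blocks $\theta_{js}$ named while the cell is closed, up to and including the time we stop. Pad the result to orthonormal vectors $e_1,\dots,e_Q$, taking $d_0\ge Q$.

Each $e_l$ is determined by the earlier numbers $u_{js}^\top e_1,\dots,u_{js}^\top e_{l-1}$. By rotation invariance and induction, $(u_{js}^\top e_l)_{l\le Q}$ has the law of the first $Q$ coordinates of a uniform unit vector. Its squared norm therefore has mean $Q/d_0$.

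At each of these parameters,

$$t_{js}^2\le M\rho^2LK_0\varrho^2\sum_l(u_{js}^\top e_l)^2.$$

By Markov's inequality and a union bound over cells, we stop at an irregular parameter with probability at most $TM^2\rho^2LK_0\varrho^2Q/d_0$. Choose $d_0$ so that this is at most $1/4$.

### C.4 Counting the Open Stages

We show that, in each case, all $T$ stages open with probability at most $1/4$.

**Rounds.** A round at $\beta$ can produce a hidden output for query $q$ only if $E_q>0$ at $\beta$. By Lemma C.1, this holds for at most one $q$. Opening stage $q$ requires such an output. So at most $I<T$ stages open, whatever the value of $m$.

**Queries.** Each stage requires more than $M/16$ gradient calls to open. Opening all stages thus requires more than $T^3/16\ge mIN$ calls, which is more than the algorithm can make.

**Rollouts.** Each hidden output has total probability at most $1/(4T)$, and each visible output has total probability at least $1/4$. The numbers of copies differ by a factor of at most 2. Under $\mu_\beta\propto\pi_\beta^\gamma$, a rollout is therefore hidden with probability at most $2T^{-\gamma}$. Opening all stages requires at least $T/m$ hidden rollouts. By Markov's inequality, this has probability at most $2mING/T^{1+\gamma}\le1/4$.

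In each case, with probability at least $1/2$, the output $\hat\theta$ is regular and $j_*\le T$. Then $z_T^\pm\le1/16$, so (14) applies. Averaging over the vectors $u_{js}$, some fixed choice of them satisfies

$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge\frac{a^2}8\,LKR^2\,\frac{\rho^2}{T^2}.$$

In the three cases, $\rho^2/T^2$ is at least an absolute constant times $I^{-2}$, $(mIN)^{-2/3}$ and $(mING)^{-1/(1+\gamma)}$, respectively. Choosing the case with the largest of these values proves (9). □
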